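# One Filter per Species Is Optimal in Compressive Spectroscopy, up to Logarithms of the Dynamic Range

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compressive spectrometer estimates the emission rates of $n$ known species by counting photons behind a sequence of programmable filters. It is customary to use exactly $n$ filters, although more can do better. We bound the cost of this custom for Poisson counts without read noise, transmissions in $[0,1]$, and unbiased linear estimation tuned to given rates. Let $J$ be the Fisher information of an ideal array spectrometer. No number of filters gives a mean squared error below $(\operatorname{tr}J^{-1/2})^2$ in unit time, and we prove that $n$ filters come within a factor $O(\log^4(2\kappa))$ of this value. The dynamic range $\kappa$ is at most the ratio of the total photon rate to the rate in the dimmest bin. The factor cannot be made constant: for large $n$ there are spectra with $\kappa\le n^2$ for which any $n$ filters lose a factor of order at least $\sqrt{\log n}/\log\log n$. For unrestricted $\kappa$, the worst-case loss with $m$ filters is $(1+o(1))\,m/(m-n)$ whenever $m-n\gg\sqrt{n\log n}$.

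**Keywords:** Raman spectroscopy, compressive detection, experiment design, saturated designs, Fisher information, maximal volume

## 1. INTRODUCTION

When photons are scarce, read noise can overwhelm a spectrum recorded on a detector array. Compressive detection avoids this noise by sending the light through a programmable filter onto a single photon counter. A few such counts replace the spectrum, and their usefulness depends on how the filters and exposure times are chosen.

Buzzard and Lucier [1] posed this choice as the minimization of mean squared error over the filters, their exposure times, and their number $m$. Their computations take $m$ equal to the number $n$ of species, which is the least possible value, and so does the analysis of Réfrégier et al. [2]. Yet [1] also reports two spectra for which three filters are better than two. This leaves two basic questions. How small is the optimal error for given spectra, and how much is lost by insisting on $m=n$?

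We work in the model of [1]: known spectra, Poisson counts, no read noise, transmissions in $[0,1]$, and an unbiased linear estimator tuned to given rates. Write $\mathcal E_m$ for the optimal error with $m$ filters and $\mathcal E_\infty$ for the optimal error with any number. The information matrix $J$ and the dynamic range $\kappa$ are defined in Section 2. We prove the following.

1. For all spectra and all positive rates,
$$(\operatorname{tr}J^{-1/2})^2\le\mathcal E_\infty\le\mathcal E_n\le C\log^4(2\kappa)\,(\operatorname{tr}J^{-1/2})^2,$$
with $C$ an absolute constant (Theorem 4.1).
2. Some power of the logarithm is necessary. For large $n$ there are spectra with $\kappa\le n^2$ and $\mathcal E_n/\mathcal E_\infty\ge c\sqrt{\log n}/\log\log n$. For unrestricted $\kappa$, the supremum of $\mathcal E_m/\mathcal E_\infty$ is asymptotic to $m/(m-n)$ when $m-n\gg\sqrt{n\log n}$ (Theorem 5.1 and Corollary 5.2).
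3. The fractional entries in the nearly binary filters of [1] cannot always be dispensed with. For some spectra and rates, of very large dynamic range, any $n$ binary filters have error at least $c\sqrt{n/\log n}\,\mathcal E_n$ (Theorem 6.1).

In statistical language we are comparing saturated and unrestricted A-optimal designs [3]. The closest general result is that of Nikolov, Singh and Tantipongpipat [4], who build on Avron and Boutsidis [5]. It gives $\mathcal E_m/\mathcal E_\infty\le m/(m-n+1)$, a factor $n$ when $m=n$. They show that this is sharp if the exposure times must be multiples of $1/m$, but their example loses nothing when the times are free. For a finite list of candidate filters, free times lead to row-sparse generalized inverses of small 2,1-norm. Ponte et al. [6] and Fampa and Lee [7] give guarantees for that problem that are powers of $n$. Result 1 replaces these powers by logarithms whenever $\kappa$ is polynomial in $n$. Result 2 shows that in the stated range free times do not improve the worst-case factor of [4], even by a constant.

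Several ideas are borrowed. The lower bound in result 1 is a classical analogue of the Gill–Massar bound [8], and related trace inequalities hold for quantized samples [9]. Grouping outcomes by dyadic size at a logarithmic cost is familiar from quantized hypothesis testing [10]. We use the maximal volume principle [11], applied here to subspaces under a positivity constraint. Section 5 follows Gluskin's strategy of playing a very small probability against a net [12].

The constants we obtain are large. The results describe how the problem scales, and they do not replace numerical optimization for a few species.

## 2. PROBLEM FORMULATION

Let $P$ be a nonnegative $N\times n$ matrix of rank $n$ whose columns, the spectra, each sum to 1. Its rows are $p_i^T$, and we discard rows that vanish. The vector $\Lambda^*$ of emission rates has positive entries. The rates in the bins are $\mu=P\Lambda^*$, and their sum is $\bar\mu$.

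A filter is a nonzero vector $f\in[0,1]^N$. A design consists of filters $f_k$ and times $\tau_k>0$ with $\sum_k\tau_k=1$. It produces independent Poisson counts $x_k$ with means $\tau_k\,f_k\cdot\mu$. Let $A$ have rows $f_k^TP$, and let $T=\operatorname{diag}(\tau)$.

**Problem 1:** Find the infimum $\mathcal E_m$ of $E\|BT^{-1}x-\Lambda^*\|^2$ over designs with at most $m$ filters and matrices $B$ with $BA=I$. Compare it with $\mathcal E_\infty=\inf_m\mathcal E_m$.

We use two formulas from [1, Section 3]. For a fixed design, the Gauss–Markov choice of $B$ has error $\operatorname{tr}M^{-1}$, where
$$M=\sum_k\tau_k\,v(f_k)v(f_k)^T,\qquad v(f)=\frac{P^Tf}{\sqrt{f\cdot\mu}}.\tag{1}$$
Optimizing instead over the times, with $b_k$ the columns of $B$, gives
$$\sqrt{\mathcal E_m}=\inf\Big\{\sum_{k\le m}\|b_k\|\sqrt{f_k\cdot\mu}\ :\ \sum_{k\le m} b_k(P^Tf_k)^T=I\Big\}.\tag{2}$$

An ideal array spectrometer counts all bins at once without read noise. Its Fisher information in unit time is $J=\sum_ip_ip_i^T/\mu_i$, and its error is $\operatorname{tr}J^{-1}$. We set
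$$\mathcal E_*=(\operatorname{tr}J^{-1/2})^2,\qquad \kappa=\bar\mu\,\max_i\frac{p_i^TJ^{-1}p_i}{\mu_i^2},$$
and call $\kappa$ the *dynamic range*.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. REFORMULATION

Put $Q=J^{-1/2}$, $\pi_i=\mu_i/\bar\mu$ and $X_i=\sqrt{\bar\mu}\,Qp_i/\mu_i$. Then $\pi$ is a probability measure on the bins, and
$$\sum_i\pi_iX_iX_i^T=I,\qquad\kappa=\max_i\|X_i\|^2.\tag{3}$$
Taking the trace in (3), and noting that $\pi_i\|X_i\|^2\le1$, we find
$$n\le\kappa\le\bar\mu/\min_i\mu_i .$$
Since $\|\operatorname{diag}(\Lambda^*)p_i\|\le\mu_i$, we also have
$$\kappa\le\bar\mu\sum_j(J^{-1})_{jj}/(\Lambda_j^*)^2.\tag{4}$$
The right side of (4) is the mean number of photons the ideal spectrometer needs to bring its total squared relative error down to 1.

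For a real function $f$ on the bins, let
$$\pi(f)=\sum_i\pi_if_i,\qquad\|f\|_2=\sqrt{\pi(f^2)},\qquad a(f)=\sum_i\pi_if_iX_i .$$
By (3) and Bessel's inequality, $\|a(f)\|\le\|f\|_2$. For $f\ge0$ let $\nu(f)=\sqrt{\|f\|_\infty\,\pi(f)}$, so that $\|f\|_2\le\nu(f)$.

**Theorem 3.1.** For every $m\ge n$,
$$\sqrt{\mathcal E_m}=\inf\Big\{\sum_{k\le m}\nu(f_k)\|Qc_k\|\ :\ f_k\ge0,\ \sum_{k\le m}c_k\,a(f_k)^T=I\Big\}.\tag{5}$$
Consequently $\mathcal E_\infty\ge\mathcal E_*$.

*Proof.* We have $a(f)=QP^Tf/\sqrt{\bar\mu}$. Substituting $b_k=Qc_k/\sqrt{\bar\mu}$ in (2) gives the constraint in (5) and the objective $\sum_k\sqrt{\pi(f_k)}\,\|Qc_k\|$. A filter has $\nu(f)\le\sqrt{\pi(f)}$, with equality if $\|f\|_\infty=1$. Both the constraint and the objective in (5) are unchanged if $f_k$ is divided and $c_k$ is multiplied by $\|f_k\|_\infty$. This proves (5). For any feasible choice,
$$\operatorname{tr}Q=\sum_k\langle Qc_k,a(f_k)\rangle\le\sum_k\nu(f_k)\|Qc_k\|.\qquad\square$$

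For comparison we include the known general bound, with a short version of its proof.

**Theorem 3.2** ([4]). For $m\ge n$, $\ \mathcal E_m\le\frac{m}{m-n+1}\,\mathcal E_\infty$.

*Proof.* Given a design with invertible $M$, draw $m$ of its filters independently with probabilities $\tau_k$. Let $S$ be the sum of their matrices $vv^T$, and let $e_p$ denote the $p$th elementary symmetric function of the eigenvalues. The Cauchy–Binet formula gives $E\,e_p(S)=\frac{m!}{(m-p)!}e_p(M)$. Hence some draw has $e_n(S)>0$ and
$$\operatorname{tr}S^{-1}=\frac{e_{n-1}(S)}{e_n(S)}\le\frac{\operatorname{tr}M^{-1}}{m-n+1}.$$
Give each drawn filter time $1/m$. $\square$

## 4. ONE FILTER PER SPECIES

**Theorem 4.1.** For all $P$ and $\Lambda^*$ as in Section 2,
$$\mathcal E_*\le\mathcal E_\infty\le\mathcal E_n\le C\log^4(2\kappa)\,\mathcal E_* .$$

With exactly $n$ filters there is no redundancy to keep the inversion stable, and selecting filters one at a time by volume gives only polynomial bounds. We therefore select whole *subspaces* of functions first, which gives bounds independent of dimension. Afterward we find nonnegative filters for each subspace.

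Let $q_1\ge\dots\ge q_n$ be the eigenvalues of $Q$. For $0\le j\le\lceil\log_2n\rceil$, let $V_j$ be the span of the first $\min(2^j,n)$ eigenvectors, and let $\Pi_j$ be the orthogonal projection onto $V_j$. The last $\Pi_j$ is the identity.

Put $\rho=1+\lceil\log_4\kappa\rceil$. For $\beta=(j,s)$ with $0\le s<\rho$, let $R_\beta=2^{j/2+s}$. The *class* $\beta$ consists of the bins with $\|\Pi_jX_i\|\le R_\beta$ and, if $s\ge1$, with $\|\Pi_jX_i\|>R_\beta/2$. For each $j$ these classes partition the bins. We discard empty classes and put $\sigma_\beta=R_\beta\sqrt{\pi(\beta)}$, where $\pi(\beta)$ is the mass of the class. By (3), $\sum_s\sigma_{j,s}^2\le2^j+4\operatorname{tr}\Pi_j\le5\cdot2^j$, so
$$\sum_s\sigma_{j,s}\le\sqrt{5\rho\,2^j}.\tag{6}$$

Let $H_\beta=\mathbb R\oplus V_j$. For $h=(t,x)\in H_\beta$, let $g_\beta h$ be the function equal to $tR_\beta+\langle x,X_i\rangle$ on the class $\beta$ and to zero elsewhere. On the class it is the inner product of $h$ with $(R_\beta,\Pi_jX_i)$, a vector of length at most $\sqrt2R_\beta$.

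Call a subspace of $H_\beta$ *admissible* if it is zero or contains a unit vector $u=(t,x)$ with $t\ge2\|x\|$. Such a vector has $t\ge2/\sqrt5$ and $\|x\|\le1/\sqrt5$, so
$$R_\beta/\sqrt5\le g_\beta u\le\sqrt2R_\beta\quad\text{on the class }\beta.\tag{7}$$

**Lemma 4.2.** Let $U_\beta:H_\beta\to\mathbb R^n$ be linear maps whose ranges together span $\mathbb R^n$. There are admissible subspaces $L_\alpha\subseteq H_\alpha$ with $\sum_\alpha\dim L_\alpha=n$, and linear maps $S_\alpha:\mathbb R^n\to L_\alpha$, such that
$$\sum_\alpha U_\alpha S_\alpha=I,\qquad\|S_\alpha U_\beta\|\le17\quad\text{for all }\alpha,\beta.$$

*Proof.* Consider families of subspaces $L_\alpha\subseteq H_\alpha$ of total dimension $n$. Choose an orthonormal basis of each $L_\alpha$ and apply $U_\alpha$ to it. The *volume* of the family is the absolute determinant of the resulting $n$ vectors.

Any nonzero member can be replaced by an admissible subspace of the same dimension while keeping at least a quarter of the volume. To see this, let $e=(1,0)$, and choose its orthonormal basis $h_1,h_2,\dots$ so that all vectors but $h_1$ are orthogonal to $e$. The vectors $h_1\pm3e$ are orthogonal to $h_2,h_3,\dots$ and have length at most 4. Their first components have absolute value at least 2, and their second components have length at most 1. Replacing $h_1$ by either one therefore gives an admissible subspace. By linearity, one of the two does not decrease the absolute determinant, and normalizing it costs at most a factor 4.

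By hypothesis some family has positive volume, so some admissible family does too. The admissible families form a compact set. Take one of maximal volume. The map $(h_\alpha)\mapsto\sum_\alpha U_\alpha h_\alpha$ from $\bigoplus L_\alpha$ to $\mathbb R^n$ is invertible, and we let $S_\alpha$ be the components of its inverse.

Let $y\in L_\alpha$ and $z\in H_\beta\cap L_\beta^\perp$ be unit vectors. Remove the direction $y$ from $L_\alpha$ and adjoin $z$ to $L_\beta$. By Cramer's rule this multiplies the volume by $|\langle S_\alpha U_\beta z,y\rangle|$. At most two members have changed, so admissibility can be restored at the cost of a factor 16. Maximality gives $|\langle S_\alpha U_\beta z,y\rangle|\le16$. On $L_\beta$ itself, $S_\alpha U_\beta$ is the identity or zero. The bound follows. $\square$

**Lemma 4.3.** Let $L\subseteq H_\beta$ be admissible with $1\le\dim L\le n$, and let $\lambda\ge1$. There are a basis $(h_k)$ of $L$, with dual basis $(h_k^*)$ in $L$, and functions $f_k\ge0$ such that
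$$\nu(f_k)\le1,\qquad\|f_k-g_\beta h_k\|_2\le\sqrt n\,e^{-\lambda^2/8},$$
and such that every linear map $Z:\mathbb R^n\to L$ satisfies
$$\sum_k\|Z^Th_k^*\|\le9\lambda\sigma_\beta\|Z\|_F .$$

*Proof.* We drop the subscript $\beta$. A nonnegative function $f$ supported on the class has $\nu(f)\le\|f\|_\infty\sigma/R$. Take $u\in L$ as in (7), and set $h_0=u/(\sqrt2\sigma)$ and $f_0=gh_0$. Then $f_0\ge0$ and $\nu(f_0)\le1$. This settles the case $\dim L=1$.

Otherwise let $d=\dim L-1$, and let $o_1,\dots,o_d$ be a uniformly random orthonormal basis of $L\cap u^\perp$. A uniform unit vector $o$ in dimension $d$ satisfies $\Pr(|\langle o,\xi\rangle|>t\|\xi\|)\le2e^{-dt^2/2}$ [13]. Hence, at each bin of the class,
$$\Pr\big(|go_k|>tR/\sqrt d\big)\le2e^{-t^2/4}.$$
Let $\ell=\lambda R/\sqrt d$, and let $\psi_k$ be $go_k$ clipped to the interval $[-\ell,\ell]$. Then
$$E\sum_k\|\psi_k-go_k\|_2^2\le\sigma^2\int_0^\infty4t\,e^{-(\lambda+t)^2/4}\,dt\le8\sigma^2e^{-\lambda^2/4}.$$
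Fix a basis for which the sum is at most this bound. With $\theta=\lambda\sqrt{5/d}$ and $\omega=5\lambda\sigma/\sqrt d$, define
$$h_k=\frac{o_k+\theta u}{\omega},\qquad f_k=\frac{\psi_k+\theta\,gu}{\omega},\qquad1\le k\le d .$$
By (7), $\ell\le\theta\,gu\le\sqrt{10}\,\ell$ on the class. Thus $0\le f_k\le5\ell/\omega=R/\sigma$, and $\nu(f_k)\le1$. Also
$$\|f_k-gh_k\|_2\le\sqrt8\,\sigma e^{-\lambda^2/8}/\omega\le\sqrt n\,e^{-\lambda^2/8}.$$

The dual basis is $h_k^*=\omega o_k$ for $k\ge1$ and $h_0^*=\sqrt2\sigma(u-\theta\sum_ko_k)$. We have $\|h_0^*\|=\sigma\sqrt{2+10\lambda^2}\le4\lambda\sigma$. By Cauchy–Schwarz, $\sum_{k\ge1}\|Z^Th_k^*\|\le\omega\sqrt d\,\|Z\|_F=5\lambda\sigma\|Z\|_F$. Adding the two contributions gives the last assertion. $\square$

*Proof of Theorem 4.1.* Only the last inequality remains. Let $\gamma=2^{3/4}$, and for $\beta=(j,s)$ define $U_\beta h=\gamma^{-j}a(g_\beta h)$. By (3), every $x\in V_j$ satisfies
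$$x=\sum_sa\big(g_{j,s}(0,x)\big)=\gamma^j\sum_sU_{j,s}(0,x).\tag{8}$$
The ranges therefore span $\mathbb R^n$, and Lemma 4.2 applies. For $\alpha=(l,s)$ put $Z_\alpha=\gamma^{-l}S_\alpha$. Then $x=\sum_\alpha a(g_\alpha Z_\alpha x)$ for all $x\in\mathbb R^n$.

By (8), $\|Z_\alpha\Pi_j\|\le17\rho\gamma^{j-l}$. The rank of $Z_\alpha\Pi_j$ is at most $\min(2^j,2^l+1)$, so
$$\|Z_\alpha\Pi_j\|_F\le17\sqrt2\,\rho\,\gamma^{j-l}\,2^{\min(j,l)/2}.\tag{9}$$

Apply Lemma 4.3 to each nonzero $L_\alpha$, with $\lambda$ to be chosen. This gives $n$ functions $f_k$ in all. If $h_k$ belongs to the basis of $L_\alpha$, put $a_k^0=a(g_\alpha h_k)$ and $c_k^0=Z_\alpha^Th_k^*$. Expanding each $Z_\alpha x$ in its basis gives $x=\sum_k\langle c_k^0,x\rangle a_k^0$, and hence $\sum_kc_k^0(a_k^0)^T=I$.

The choice of $\gamma$ ensures that
$$2^{l/2}\,\gamma^{j-l}\,2^{\min(j,l)/2}=2^j\,2^{-|j-l|/4},$$
which is summable over $l$ in both directions. Lemma 4.3, (6) and (9) now give, for every $j$,
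$$\sum_k\|\Pi_jc_k^0\|\le9\lambda\sum_\alpha\sigma_\alpha\|Z_\alpha\Pi_j\|_F\le K2^j,\qquad K=6000\,\lambda\rho^{3/2}.\tag{10}$$
The last value of $j$ gives $\sum_k\|c_k^0\|\le2nK$.

Next we correct for the clipping. The matrix $\Delta=\sum_kc_k^0(a(f_k)-a_k^0)^T$ satisfies $\|\Delta\|\le2n^{3/2}Ke^{-\lambda^2/8}$. Choose $\lambda=C\sqrt{\log(2n\rho)}$ with $C$ large enough that this is at most $1/(4n)$. The vectors $c_k=(I+\Delta)^{-1}c_k^0$ then satisfy
$$\sum_kc_k\,a(f_k)^T=I,\qquad\sum_k\|c_k-c_k^0\|\le2\|\Delta\|\cdot2nK\le K .$$
Together with (10), this gives $\sum_k\|\Pi_jc_k\|\le2K2^j$.

Finally, every $c\in\mathbb R^n$ satisfies $\|Qc\|\le q_1\|\Pi_0c\|+\sum_{j\ge1}q_{2^{j-1}}\|\Pi_jc\|$. Since the $q_i$ decrease, $\sum_{j\ge1}2^jq_{2^{j-1}}\le4\operatorname{tr}Q$. By (5),
$$\sqrt{\mathcal E_n}\le\sum_k\|Qc_k\|\le10K\operatorname{tr}Q .$$
Thus $\mathcal E_n\le C\rho^3\log(2n\rho)\,\mathcal E_*$, and $n\le\kappa$ completes the proof. $\square$

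## 5. THE COST OF FEW FILTERS

**Theorem 5.1.** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all integers $2\le r\le n$ there are $n$ spectra that, with $\Lambda^*=\mathbf 1$, have $\kappa\le n\,r^{80r}$ and satisfy
$$\frac{\mathcal E_m}{\mathcal E_\infty}\ge\frac{(1-\varepsilon)\,m}{m-n+C_\varepsilon\,n\sqrt{(\log r)/r}}\qquad\text{for all }m\ge n .$$

**Corollary 5.2.** (a) For large $n$, the supremum of $\mathcal E_n/\mathcal E_\infty$ over problems with $\kappa\le n^2$ lies between $c\sqrt{\log n}/\log\log n$ and $C\log^4n$.

(b) For $n\ge2$, its supremum over all problems is at least $c\sqrt{n/\log n}$.

(c) If $n\to\infty$ and $(m-n)/\sqrt{n\log n}\to\infty$, the supremum of $\mathcal E_m/\mathcal E_\infty$ over all problems is $(1+o(1))\,m/(m-n)$.

*Proof.* For (a), take $r=\lfloor\log n/(80\log\log n)\rfloor$ and use Theorem 4.1. For (b) and (c), take $r=n$ and use Theorem 3.2. $\square$

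The spectra in Theorem 5.1 will have $r$ bands of very different brightness, so that one filter can make use of only one band. We first treat the matrix problem this leads to.

It suffices to prove the theorem for small $\varepsilon$, with $1-O(\sqrt\varepsilon)$ in place of $1-\varepsilon$. All constants implied by $O(\cdot)$ are absolute. We may assume $m\le n/\varepsilon$, since otherwise the claimed bound is at most 1. We may also assume that $r$ is large in terms of $\varepsilon$: for bounded $r$, a large $C_\varepsilon$ makes the bound at most 1, and $P=I$ will do.

Set
$$d=n-1,\quad b=\Big\lceil\frac n{\varepsilon r}\Big\rceil,\quad D=rb,\quad q=\Big\lceil C_1n\sqrt{\tfrac{\log r}{r}}\Big\rceil,\quad k=m-d+2q,$$
where $C_1\ge1$ depends only on $\varepsilon$ and is fixed in Lemma 5.4. For large $r$,
$$n/\varepsilon\le D\le2n/\varepsilon,\qquad n/\sqrt r\le q\le\varepsilon d,\qquad 2q\le k\le m .$$
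For a $D\times d$ matrix $G$ and a positive semidefinite $D\times D$ matrix $W$, let
$$\Phi(W)=\operatorname{tr}\,(G^TWG+r^{-4}I)^{-1}.$$

We need three standard facts [14, 15], in which Lipschitz constants refer to the Frobenius norm.

- An $L$-Lipschitz function of a standard Gaussian matrix exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- For a uniform element of $SO(p)$, $p\ge3$, the corresponding probability is at most $e^{-cpt^2/L^2}$.
- The singular values of a standard Gaussian $D\times d$ matrix all lie within $\sqrt d+t$ of $\sqrt D$, except with probability at most $2e^{-t^2/2}$.

We also use that restricting a positive definite form to a subspace does not increase the trace of its inverse.

**Lemma 5.3.** Fix a positive semidefinite $W$ of trace at most 1 and rank at most $m$, and let $G$ be standard Gaussian. Except with probability $2d\,e^{-c\varepsilon^4q^2}$, either $\|G\|>2\sqrt D$ or
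$$\Phi(W)\ge(1-O(\varepsilon))\,dm/k .\tag{11}$$

*Proof.* By rotation invariance we may take $W$ diagonal and supported on the first $m$ coordinates. Let $w=1/(\varepsilon d)$. The number $h$ of diagonal entries exceeding $w$ is at most $\varepsilon d$. Condition on the corresponding rows of $G$ and restrict to their common kernel. This gives
$$\Phi(W)\ge\operatorname{tr}\tilde M^{-1},\qquad\tilde M=\tilde G^T\tilde W\tilde G+r^{-4}I .$$
Here $\tilde G$ is standard Gaussian of size $m'\times d'$, with $m'=m-h$ and $d'=d-h$. Also $\|\tilde G\|\le\|G\|$, $\|\tilde W\|\le w$ and $\operatorname{tr}\tilde W\le1$.

Choose $\lfloor d'/q\rfloor$ disjoint groups of $q$ columns. For one group $\mathcal I$, write $\tilde G=[G_{\mathcal I},G']$. Let $\Pi$ project onto the orthogonal complement of the first $d'-2q$ left singular vectors of $G'$. Then $\Pi$ is a uniformly random projection of rank $k$, independent of $G_{\mathcal I}$.

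As a function of a uniform rotation, $\|\tilde W^{1/2}\Pi\|_F$ is $\sqrt w$-Lipschitz, and its mean square is at most $k/m'$. It is therefore at most $(1+\varepsilon)\sqrt{k/m'}$, except with probability $e^{-c\varepsilon^2k/w}$.

Given $\Pi$, the quantity $\|\tilde W^{1/2}\Pi G_{\mathcal I}\|_F$ is $\sqrt w$-Lipschitz in $G_{\mathcal I}$ and has mean square $q\|\tilde W^{1/2}\Pi\|_F^2$. It exceeds its mean by $\varepsilon\sqrt{qk/m'}$ with probability at most $e^{-\varepsilon^2qk/(2m'w)}$.

Both probabilities are at most $e^{-c\varepsilon^4q^2}$. Outside an event of the stated probability, every group therefore satisfies
$$\|\tilde W^{1/2}\Pi G_{\mathcal I}\|_F^2\le(1+2\varepsilon)^2\,qk/m'.\tag{12}$$
Assume (12) and $\|G\|\le2\sqrt D$. There are two cases.

Suppose first that for some group the $(d'-2q)$th singular value of $G'$ is at most $\sqrt D/r$. Then so are the last $q$ singular values. Hence $\tilde M$ has $q$ eigenvalues at most $wD/r^2+r^{-4}\le5/(\varepsilon r)^2$. For large $r$,
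$$\operatorname{tr}\tilde M^{-1}\ge\frac{q\varepsilon^2r^2}5\ge\frac{n^2\varepsilon^2r}{5q}\ge\frac{n^2}{2\varepsilon q}\ge\frac{dm}k .$$

Otherwise, for each group we can write $(I-\Pi)G_{\mathcal I}=G'Y'$ with $\|Y'\|\le2r$. The $d'\times q$ matrix $Y$ with blocks $I_q$ and $-Y'$ satisfies $\tilde GY=\Pi G_{\mathcal I}$ and $\|Y\|_F^2\le5r^2q$. Since $k/m'\ge\varepsilon/\sqrt r$, (12) gives
$$\operatorname{tr}Y^T\tilde MY\le(1+2\varepsilon)^2\frac{qk}{m'}+\frac{5q}{r^2}\le(1+O(\varepsilon))\frac{qk}{m'} .$$
The $\mathcal I$ block of $Y$ has trace $q$, so Cauchy–Schwarz gives
$$q^2\le\operatorname{tr}(Y^T\tilde MY)\sum_{i\in\mathcal I}(\tilde M^{-1})_{ii}.$$
Summing the resulting bounds over the groups, we get $\operatorname{tr}\tilde M^{-1}\ge(1-O(\varepsilon))(d'-q)m'/k$. This implies (11), because $h,q\le\varepsilon d$. $\square$

Split $\mathbb R^D$ into $r$ blocks of size $b$. Let $\mathcal W_m$ be the set of block diagonal positive semidefinite matrices of trace at most 1 and rank at most $m$.

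**Lemma 5.4.** There is a matrix $G$, with all singular values between $(1-2\sqrt\varepsilon)\sqrt D$ and $2\sqrt D$, such that (11) holds for all $n\le m\le n/\varepsilon$ and all positive semidefinite $W$ within trace-norm distance $5r^{-10}$ of $\mathcal W_m$.

*Proof.* The set $\mathcal W_m$ lies in the trace-norm unit ball of a space of dimension at most $rb^2\le4n^2/(\varepsilon^2r)$. By the usual volume argument it contains an $r^{-10}$-net of size at most
$$(1+2r^{10})^{rb^2}\le\exp\big(44\,\varepsilon^{-2}n^2(\log r)/r\big).$$
Choose $C_1$ so that $c\varepsilon^4C_1^2\ge44\varepsilon^{-2}+1$, with $c$ from Lemma 5.3. A Gaussian $G$ then has the required singular values and satisfies (11) on all the nets, except with probability at most $2e^{-d/2}+2dDe^{-n}<1$.

For such a $G$, the resolvent identity gives
$$|\Phi(W)-\Phi(W')|\le r^8\|G\|^2\|W-W'\|_1 .$$
Moving a distance $6r^{-10}$ thus changes $\Phi$ by at most $24D/r^2\le\varepsilon d\le\varepsilon\,dm/k$. $\square$

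*Proof of Theorem 5.1.* Take $G$ from Lemma 5.4, with row blocks $G_1,\dots,G_r$, and identify $\mathbb R^d$ isometrically with $\mathbf 1^\perp\subset\mathbb R^n$. Let $\delta=r^{-40}$. Let $\omega_1,\dots,\omega_r$ have sum 1, with $\omega_s$ proportional to $\delta^{2s}$. The bins are the pairs $(s,y)$ with $1\le s\le r$ and $y\in\{\pm1\}^b$, and
$$p_{s,y}=2^{-b}\omega_s\big(\mathbf 1+\zeta\,\omega_s^{-1/2}G_s^Ty\big).$$
For small $\zeta>0$ these rows are positive, and the columns of $P$ sum to 1. We have $\pi_{s,y}=2^{-b}\omega_s$ and $J=(\mathbf 1\mathbf 1^T+\zeta^2G^TG)/n$. Thus $P$ has rank $n$, and
$$\|X_{s,y}\|^2=1+\omega_s^{-1}y^TG_s(G^TG)^{-1}G_s^Ty\le1+b/\omega_r\le n\,r^{80r}.$$

*Each filter uses essentially one band.* Let $f$ be a filter, let $f_s(y)=f(s,y)$, and let $\phi_s=Ef_s$, with $y$ uniform. Define $z(f)\in\mathbb R^D$ by its blocks $z_s=\sqrt{2\omega_s/\pi(f)}\;E[f_s\,y]$. Then
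$$v(f)=\sqrt{\pi(f)/n}\;\mathbf 1+\frac{\zeta}{\sqrt{2n}}\,G^Tz(f).\tag{13}$$
For a unit vector $x$, symmetry gives $E\langle x,y\rangle_+^2=1/2$ and $E\langle x,y\rangle_+^4\le3/2$. Since $0\le f_s\le1$, Hölder's inequality bounds $E[f_s\langle x,y\rangle]$ both by $\sqrt{\phi_s/2}$ and by $(3/2)^{1/4}\phi_s^{3/4}$. Hence
$$\|z_s\|^2\le\frac{\omega_s\phi_s}{\pi(f)}\min\big(1,\sqrt{6\phi_s}\big).$$
Since $\sum_s\omega_s\phi_s=\pi(f)$, this gives $\|z\|\le1$.

Bands with $\omega_s\ge\pi(f)/\delta$ have $\phi_s\le\delta$, and together they contribute at most $\sqrt{6\delta}$ to $\|z\|^2$. Bands with $\omega_s\le\delta\pi(f)$ contribute at most $2\delta$. At most one band remains. Let $z'$ be the part of $z$ in that band, or zero if there is none. Then
$$\|zz^T-z'z'^T\|_1\le2\|z-z'\|\le5\delta^{1/4}=5r^{-10}.\tag{14}$$

*Designs with $m$ filters.* By (14), the matrix $W=\sum_i\tau_i\,z(f_i)z(f_i)^T$ is within $5r^{-10}$ of $\mathcal W_m$. By (13), the restriction of $M$ to $\mathbf 1^\perp$ is $\frac{\zeta^2}{2n}G^TWG$. Thus $\operatorname{tr}M^{-1}\ge2n\zeta^{-2}\Phi(W)$, and Lemma 5.4 gives
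$$\mathcal E_m\ge(1-O(\varepsilon))\,\frac{2nd}{\zeta^2}\cdot\frac mk .\tag{15}$$

*A design with $2D$ filters.* For each band $s$, coordinate $l\le b$ and choice of sign, use the indicator of $\{(s,y):y_l=\pm1\}$ for time $1/(2D)$. The vectors $z$ of these filters are the standard basis vectors of $\mathbb R^D$ and their negatives. The cross terms in (1) cancel, leaving
$$M=\frac{\mathbf 1\mathbf 1^T}{2nr}+\frac{\zeta^2}{2nD}G^TG,\qquad\mathcal E_\infty\le\operatorname{tr}M^{-1}\le2r+\frac{2nd}{\zeta^2(1-2\sqrt\varepsilon)^2}.\tag{16}$$
For $\zeta$ small enough, (15) and (16) give $\mathcal E_m/\mathcal E_\infty\ge(1-O(\sqrt\varepsilon))\,m/k$. Since $k=m-n+1+2q$, the theorem follows. $\square$

## 6. BINARY FILTERS

As in [1], the filters of Theorem 4.1 can be made nearly binary. Replace each filter $f_k$ by a vertex of the polytope $\{f\in[0,1]^N:P^Tf=P^Tf_k\}$. This preserves the distribution of the counts and leaves at most $n$ fractional entries per filter. Those entries can nevertheless matter a great deal.

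**Theorem 6.1.** For arbitrarily large $n$ there are $P$ and $\Lambda^*$ for which every design with $n$ filters in $\{0,1\}^N$ has error at least $c\sqrt{n/\log n}\;\mathcal E_n$.

*Proof.* Start from the spectra of Section 5 with $r=n$ and a small fixed $\varepsilon$. Add $2D-n$ species, each emitting into its own new bin at rate $nr^{10}$. There are now $n'=2D\le Cn$ species. We continue to write $\mathbf 1^\perp$ for the $d$-dimensional subspace of the old coordinates.

Take $n'$ binary filters with $A$ invertible. At least $2D-n$ of them open a new bin, and such a filter has count rate at least $nr^{10}$. The component of its vector $v$ in $\mathbf 1^\perp$ is then as in (13), but with $z$ multiplied by a number at most $r^{-5}$. At most $n$ other filters remain. The resulting matrix $W$ is therefore within $5r^{-10}$ of $\mathcal W_n$. As in (15), the error is at least
$$c\,nd\,\zeta^{-2}\sqrt{n/\log n}.$$

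For comparison, take the $2D$ filters and times used in (16). Let $A_0$ be their matrix for the old species, and let $B_\perp$ be the component in $\mathbf 1^\perp$ of their Gauss–Markov estimator. By (13) and (16), $\zeta B_\perp$ does not depend on $\zeta$. Its kernel has dimension $2D-n+1$ and contains the positive vector $A_0\mathbf 1$, which is also independent of $\zeta$.

Extend $A_0\mathbf 1$ to a basis of this kernel by positive vectors, and use these vectors as the transmissions in the new bins. Scale them down so that all entries are at most 1 and no count rate is more than doubled. The resulting square matrix $A$ is invertible: applying $B_\perp$ shows that a null vector has no component in $\mathbf 1^\perp$, and independence of the basis then makes it zero.

The component of $A^{-1}$ in $\mathbf 1^\perp$ is still $B_\perp$. The other components do not depend on $\zeta$, since $\zeta$ only rescales the action of $A$ on $\mathbf 1^\perp$. Neither do the count rates. Hence $\mathcal E_{n'}\le C\,nd\,\zeta^{-2}$ for small $\zeta$, which proves the theorem for $n'$ species. $\square$

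## 7. DISCUSSION

Theorem 4.1 measures the price of a single detector. Up to its logarithmic factor, compressive detection needs more time than an ideal array spectrometer by the ratio
$$(\operatorname{tr}J^{-1/2})^2/\operatorname{tr}J^{-1}.$$
This number lies between 1 and $n$. It is near 1 if a single combination of species is far harder to estimate than all the others together. It equals $n$ if all combinations are equally hard.

The proof uses only that $Q$ is positive semidefinite. Theorem 4.1 therefore also holds for the error weighted by any positive semidefinite matrix $\Omega$, with $Q=(J^{-1/2}\Omega J^{-1/2})^{1/2}$ and $\mathcal E_*=(\operatorname{tr}Q)^2$. This includes the error in a chosen subset of the species.

The spectra of Section 5 need not have exponentially many bins. The argument uses only the symmetry of $y$ and its moments up to order four. A symmetric four-wise independent family of $O(b^2)$ sign vectors can therefore replace $\{\pm1\}^b$.

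We have not found the exact power of the logarithm in Corollary 5.2(a), only that it lies between $1/2$ and $4$. For $m=n$ and unrestricted $\kappa$, our bounds leave a gap between $\sqrt{n/\log n}$ and $n$. We also do not know whether Theorem 4.1 holds with $n$ strictly binary filters. The dynamic range in Theorem 6.1 is too large to rule this out.

## 8. CONCLUSION

For known spectra, given rates and Poisson counts without read noise, the optimal error of compressive detection is $(\operatorname{tr}J^{-1/2})^2$ up to a factor polylogarithmic in the dynamic range. One nearly binary filter per species attains this accuracy. Extra filters can help by an unbounded factor. By (4) and Theorem 4.1, however, they can help by a power of $n$ only for mixtures on which even an ideal spectrometer needs $\exp(n^{\Omega(1)})$ photons to reach unit relative error.

## REFERENCES

[1] Buzzard, G. T. and Lucier, B. J., "Optimal filters for high-speed compressive detection in spectroscopy," *Proc. SPIE* **8657**, 865707 (2013).

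[2] Réfrégier, P., Scotté, C., de Aguiar, H. B., Rigneault, H., and Galland, F., "Precision of proportion estimation with binary compressed Raman spectrum," *J. Opt. Soc. Am. A* **35**(1), 125–134 (2018).

[3] Pukelsheim, F., [*Optimal Design of Experiments*], SIAM, Philadelphia (2006).

[4] Nikolov, A., Singh, M., and Tantipongpipat, U. T., "Proportional volume sampling and approximation algorithms for A-optimal design," arXiv:1802.08318 (2018).

[5] Avron, H. and Boutsidis, C., "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.* **34**(4), 1464–1499 (2013).

[6] Ponte, G., Fampa, M., Lee, J., and Xu, L., "Good and fast row-sparse ah-symmetric reflexive generalized inverses," arXiv:2401.17540 (2024).

[7] Fampa, M. and Lee, J., "Row-sparse ah-symmetric reflexive generalized inverses with a few extra rows: local search with approximation guarantees," arXiv:2611.09719 (2026).

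[8] Gill, R. D. and Massar, S., "State estimation for large ensembles," *Phys. Rev. A* **61**, 042312 (2000).

[9] Barnes, L. P., Han, Y., and Özgür, A., "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.* **21** (2020).

[10] Pensia, A., Jog, V., and Loh, P.-L., "Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inform. Theory* **70**(1) (2024).

[11] Goreinov, S. A., Tyrtyshnikov, E. E., and Zamarashkin, N. L., "A theory of pseudoskeleton approximations," *Linear Algebra Appl.* **261**, 1–21 (1997).

[12] Gluskin, E. D., "Diameter of the Minkowski compactum is approximately equal to $n$," *Funct. Anal. Appl.* **15**, 57–58 (1981).

[13] Ball, K., "An elementary introduction to modern convex geometry," in [*Flavors of Geometry*], 1–58, Cambridge University Press (1997).

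[14] Davidson, K. R. and Szarek, S. J., "Local operator theory, random matrices and Banach spaces," in [*Handbook of the Geometry of Banach Spaces*], **1**, 317–366, North-Holland (2001).

[15] Meckes, E. S., [*The Random Matrix Theory of the Classical Compact Groups*], Cambridge University Press (2019).
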